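# Wigner–Dyson statistics for the spectrum of kernel matrices in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the law of the eigenvalues of a kernel matrix on the scale of their spacing, when the dimension of the data is fixed. Under explicit conditions on the resolvent of the integral operator, the eigenvalues near a given point, rescaled by the Marchenko–Pastur density, converge to the bulk point process of the Gaussian orthogonal ensemble. The kernel may be indefinite, discontinuous and not of trace class. We verify the conditions for dot product kernels with regular polynomial decay on $\mathbb S^{d-1}$, for every $d\ge3$ and at ranks between $n^{\varepsilon}$ and $n^{1-\varepsilon}$. This includes the adjacency matrix of the hemispherical random geometric graph.

## 1. Introduction

Kernel PCA and spectral methods for networks use the eigenvalues of a kernel matrix $T_n$ in place of those of an integral operator $T$. For a fixed index, the error is described by the central limit theorem of Koltchinskii and Giné [14]. For an index that grows with $n$, Araya Valdivia [3] proved bounds proportional to the eigenvalue, valid for indefinite kernels with a summable spectral expansion. He applied them to dot product kernels on the sphere and observed that the random geometric graph violates the summability hypothesis.

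Such bounds do not give the law of the small eigenvalues. In fixed dimension this law is not obvious, because the $n^2$ entries of $T_n$ depend on only $O(n)$ random numbers. Simulations of geometric graphs nevertheless show the statistics of the Gaussian orthogonal ensemble (GOE) [10].

We prove a general criterion for GOE statistics and verify it on every sphere of dimension at least two. There the spectrum has two regimes. Below rank $n^{1-1/d}$, each multiple eigenvalue of $T$ spreads into its own semicircle. Above that rank the semicircles overlap. The local statistics are the same in both regimes.

**Overview.** Section 2 gives the setting and earlier work. Section 3 states the criterion and the propositions behind it. Sections 4 and 5 treat the sphere. All proofs are in the Appendix.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide constants. An event holds *with overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^cY$ with overwhelming probability for every $c>0$.

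Operators are identified with their kernels, and $\circ$ is the entrywise product. The norm $\|\cdot\|$ is the $L^2$ or operator norm, and $\|A\|_{(p)}=\sup_x\|A(x,\cdot)\|_{L^p}$. Unmarked integrals are against $\mu$. The GOE bulk process of unit intensity is denoted $\mathrm{Sine}_1$.

## 2. Preliminaries

Let $\Omega$ be a compact Riemannian manifold with normalized volume $\mu$. Let $W$ be a bounded symmetric kernel and put $W_x=W(x,\cdot)$. We assume that $x\mapsto W_x\in L^2$ and $x\mapsto W(x,x)$ are Hölder continuous. The kernel itself may have jumps.

Let $T$ be its integral operator, with eigenvalues $\lambda_k$. For independent $X_1,\dots,X_n$ of law $\mu$, set $T_n=n^{-1}(W(X_i,X_j))_{i,j}$.

Define
$$\Gamma_n=\Big\{\zeta:\ \Im\zeta>0,\ \sum_k\frac{\lambda_k^2}{|\lambda_k-\zeta|^2}=n\Big\}.$$
The sum decreases in $\Im\zeta$, so $\Gamma_n$ is a continuous graph over an open subset of $\mathbb R$. To $\zeta\in\Gamma_n$ we attach the real numbers
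$$z=\zeta+\frac1n\int W(x,x)-\frac1n\sum_k\frac{\lambda_k^2}{\lambda_k-\zeta},\qquad \varrho=\frac{n\Im\zeta}{\pi|\zeta|^2}.$$
For a Mercer kernel this is the Marchenko–Pastur equation [16] with population spectrum $(\lambda_k)$. The number $\varrho$ is its predicted density of eigenvalues at $z$.

### 2.1 Related work

Relative deviation bounds appear in [3, 5, 8]. Perturbation expansions, valid when an eigenvalue is sufficiently separated from the others, are developed in [4, 13, 21]. Limit laws for a fixed eigenvalue are given in [1, 14].

For geometric graphs in fixed dimension, [2, 17] study limiting spectra, and [9] treats growing dimension. In physics, $T_n$ is called a Euclidean random matrix [18]. We know of no published proof of GOE statistics for these models in fixed dimension.

Several ingredients of our proof come from elsewhere. Adding observations one at a time goes back to Sollich [19]. Following a resolvent along characteristics is the method of [20]. The resulting quadratic equation for squared resolvent entries is used for band matrices in [11, 25]. Matrix concentration is applied to weakly disordered operators in [6]. Condition (C3) below is a form of Thouless' conductance criterion [23].

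## 3. Main results

Replacing $W$ by $-W$ if necessary, assume $z>0$. Put
$$\omega=\frac{\pi\varrho z}{n},\qquad N=n\omega^2,\qquad m=\frac{1-z/\zeta}{\omega},$$
so that $\Im m=1$. Let $G_*=\frac{\zeta}{n\omega z}T(T-\zeta)^{-1}$, with kernel
$$G_*(x,y)=\frac{\langle W_x,(T-\zeta)^{-1}W_y\rangle-W(x,y)}{n\omega z}.\tag{1}$$
Set $L_*(x,y)=|G_*(x,y)|^2$ and $\mathcal E_*(a)=\frac12\iint L_*(x,y)(a(x)-a(y))^2$.

We consider a sequence $\zeta\in\Gamma_n$ for which the following hold, for some fixed $\varepsilon>0$ and all large $n$.

| | Condition |
|---|---|
| (C0) | $z\ge n^{-1/\varepsilon}$, $\ n^{3\varepsilon}\le N\le n^{1-3\varepsilon}$, $\ \sup\lvert G_*\rvert\le n^{o(1)}$ |
| (C1) | $\lvert G_*(x,x)-m\rvert\le n^{-\varepsilon}$ for all $x$ |
| (C2) | $N\int(\Im G_*(x,y))^2d\mu(y)\ge\varepsilon$ for all $x$ |
| (C3) | $\sup\lvert L_*a\rvert^2\le n^{-2\varepsilon}\mathcal E_*(a)$ for all real $a$ with $\int a=0$ |

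Condition (C1) asks for approximate homogeneity, and (C2) keeps $z$ away from spectral edges. Condition (C3) says that the network with conductances $L_*$ has small resistance. None of them requires positivity, summability or an eigenvalue gap.

**Theorem 1.** *Under (C0)–(C3), the point process $\{\varrho\,(\lambda_i(T_n)-z)\}_i$ converges in distribution to $\mathrm{Sine}_1$.*

### 3.1 Three steps: concentration, fourth moments and perturbation

Appendix A.1 reduces the proof to the case where $\Omega$ is finite, every atom has mass at least $n^{-C}$, and $T$ is invertible. Let $\mathsf d_x$ be multiplication by $\mathbf 1_{\{x\}}/\mu(x)$, so that $\int\mathsf d_x=I$. Define
$$H_j=n\omega(I-zT^{-1})+\omega\sum_{i\le j}(\mathsf d_{X_i}-I).$$
These operators are self-adjoint even when $T$ is indefinite, and $G_*=(H_0-Nm)^{-1}$.

**Concentration.** We first control the resolvent almost down to the eigenvalue spacing, which has order one in these units. The main point is that the noise commutes with multiplication operators. This lets us compare the Dirichlet form of $|G|^2$ with a deterministic form in the relative sense.

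**Proposition 2.** *Fix $0<\delta<\varepsilon$. Let $(n-j)\omega^2\le n^\varepsilon$, $|w|\le n^\varepsilon$ and $\eta=\Im w\ge n^\delta$. Uniformly in $j$ and $w$, the resolvent $G=(H_j-w)^{-1}$ satisfies*
$$\|G-G_*\|_{(\infty)}+\|G\|_{(4)}\prec\eta^{-1/2}.$$
*With overwhelming probability, every $a$ of mean zero also satisfies*
$$\langle a,(\Im G\circ\Im G)a\rangle\lesssim n^{-\delta/10}\eta^{-1}\|a\|^2.$$

**Fourth moments.** Put $K_3=n^{\varepsilon/2}$, $K_2=K_3^{1/100}$ and $K_1=K_2^{1/100}$. Choose $J$ so that $K:=(n-J)\omega^2\sim K_1^{1/100}$. We apply Proposition 2 with $n^\delta\sim K^{1/3}$. Define
$$\Delta(f_1,f_2,f_3,f_4)=\int f_1f_2f_3f_4-\sum_{\text{3 pairings}}\int f_af_b\int f_cf_d .$$

**Proposition 3.** *With probability tending to one, the restriction of $\Delta$ to the spectral subspace of $H_J$ for $[-2K_1,2K_1]$ has Hilbert–Schmidt norm at most $K_1^{-10}$.*

**Perturbation.** These eigenfunctions therefore have Gaussian fourth moments, so the last $n-J$ observations act on them as a GOE matrix.

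**Proposition 4.** *The process $\{\lambda_i(H_n)/\pi\}_i$ converges in distribution to $\mathrm{Sine}_1$.*

A resampling argument then transfers this limit from $H_n$ to $T_n$.

## 4. Dot product kernels

Let $\Omega=\mathbb S^{d-1}$ with $d\ge3$, and $W(x,y)=f(\langle x,y\rangle)$ with $f$ bounded. Write $\lambda_k^*$ for the eigenvalue on harmonics of degree $k$. Its multiplicity is $d_k\asymp k^{d-2}$. We assume:

**(R)** For large $k$, $\lambda_k^*=e_ka_k$, where $e_k\in\{-1,0,1\}$ is periodic, $a_k>0$, and
$$a_{k+1}/a_k=1-\beta/k+O(k^{-2}),\qquad\beta>(d-1)/2 .$$
If $\beta>d-1$, then $f$ is continuous.

The restriction on $\beta$ is just the Hilbert–Schmidt condition. A nonzero $\lambda_l^*$ has rank $\asymp l^{d-1}$ in the spectrum of $T$.

**Theorem 5.** *Assume (R) and fix $c_0,C_0>0$. Let $n^{c_0}\le l\le n^{1/(d-1)-c_0}$ and $\lambda_l^*\ne0$. If $\zeta\in\Gamma_n$ satisfies $|\Re\zeta-\lambda_l^*|\le C_0\Im\zeta$, then $\{\varrho(\lambda_i(T_n)-z)\}_i$ converges in distribution to $\mathrm{Sine}_1$.*

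This includes the transition at $l\asymp n^{1/d}$. On either side of it, the admissible points $z$ are explicit.

**Corollary 6.** *For $l$ as in Theorem 5, its conclusion holds in each of the following cases.*

1. *$l\le n^{1/d-c_0}$ and $z=\lambda_l^*(1+E\sqrt{d_l/n})$, with $E\in(-2,2)$ fixed. Here*
$$\varrho\sim\frac{\sqrt{nd_l}}{|\lambda_l^*|}\,\frac{\sqrt{4-E^2}}{2\pi}.$$
2. *$l\ge n^{1/d+c_0}$ and $z/\lambda_l^*\in[1/2,2]$ is arbitrary. Here $\varrho\asymp l^{d-1}/|\lambda_l^*|$.*

## 5. Examples

**The geometric graph.** Take $f=\mathbf 1_{[0,1)}$. Almost surely, $nT_n$ is the adjacency matrix of the graph joining points at angle at most $\pi/2$. The eigenvalues of even positive degree vanish. Those of odd degree alternate in sign and have modulus $\mathrm B(d/2,k/2)/(2\pi)$ [3]. Thus (R) holds with $\beta=d/2$, although $T$ is not of trace class.

**Matérn kernels.** Here $\lambda_k^*=(c+k(k+d-2))^{-\beta/2}$ with $c>0$ and $\beta>d-1$, and (R) is immediate.

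## 6. Conclusion

In fixed dimension, the small eigenvalues of a kernel matrix can have the local density predicted by Marchenko and Pastur and the correlations of the GOE. On spheres this holds at all intermediate polynomial ranks, away from spectral edges.

Our theorems concern the eigenvalues near a prescribed value and do not identify their labels. They do not cover the circle, ranks comparable to $n$, or strongly inhomogeneous sampling.

## Appendix A. Proofs

We use three known results.

**(F)** [24] Consider a matrix martingale of dimensions at most $n^C$, started at zero. If its jumps have norm at most $b$, and its two predictable quadratic variations have norm at most $v$, then its maximal norm is $O_\prec(\sqrt v+b)$. The version for compensated Poisson integrals follows by discretizing time.

**(Z)** [12] Consider $q$ i.i.d. centred vectors in $\mathbb R^p$ of norm at most $b$. Their sum is within $W_2$ distance $5\sqrt p\,b(1+\log q)$ of the Gaussian with the same covariance.

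**(U)** [15, Theorem 2.2; 7, Proposition 2.2] Let $V$ be a deterministic symmetric $p\times p$ matrix with $\|V\|\lesssim p$, and let $K\asymp p^{1/100}$. Suppose that
$$\Im\operatorname{Tr}(V-w)^{-1}\asymp1\quad\text{for }|\Re w|\le p^{3/4},\ \sqrt K\le\Im w\le10p .$$
Let $|E|\le\sqrt p$, and let $\mathfrak m$ be the solution of $\mathfrak m=\operatorname{Tr}(V-E-K\mathfrak m)^{-1}$ in the upper half-plane. Then $\Im\mathfrak m\asymp1$ and $|\mathfrak m|\lesssim\log p$. Moreover, if $\mathsf W$ is a GOE matrix with entry variances $1+\delta_{ab}$, then $\{\pi^{-1}\Im\mathfrak m\,(\lambda_i(V+\sqrt K\mathsf W)-E)\}_i$ converges to $\mathrm{Sine}_1$.

Throughout, $\vartheta=n^{-\varepsilon}$.

### A.1 Reduction to a finite space

Partition $\Omega$ into cells of diameter $\lesssim h$ and mass $\asymp h^{\dim\Omega}$. On a product of distinct cells, replace $W$ by its average. On $I\times I$, replace it by $W(x_I,x_I)$ for some $x_I\in I$. Call the result $\tilde W$.

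Hölder continuity and symmetry give $\|W-\tilde W\|_{L^2}\lesssim h^c$. The rows of both kernels are Hölder up to an error $O(h^c)$. Hence, for a smaller $c$, also $\|W-\tilde W\|_{(2)}\lesssim h^c$. The kernel matrices differ by $O_{\mathbb P}(h^c)$ in Hilbert–Schmidt norm.

Keep $z,\zeta,\omega,m$ and recompute (1). Since $\Im\zeta\ge n^{-C}$, its first term is Hölder with constant $n^C$ and changes uniformly by at most $n^Ch^c$. So $G_*$ changes by at most $n^Ch^c$ on the diagonal and in $\|\cdot\|_{(2)}$. Its supremum increases by at most the same amount.

Let $\mathcal L_*a=(L_*1)a-L_*a$ be the operator of the form $\mathcal E_*$. We have $L_*1=\Im G_*(x,x)/N\sim1/N$ and
$$a=(L_*a+\mathcal L_*a)/L_*1 .\tag{2}$$
Thus (C3) implies $\|a\|^2\le n^C\mathcal E_*(a)$ for $a$ of mean zero.

Take $h=n^{-D}$ with $D$ large. Then (C0)–(C3) persist up to constant factors, and the rescaled eigenvalues move by $o_{\mathbb P}(1)$. An arbitrarily small change of the diagonal makes $T$ invertible.

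### A.2 Proof of Proposition 2

**The flow.** Let points arrive as a Poisson process of intensity $\omega^{-2}d\tau\,d\mu$. For $\tau\le\tau_1=j\omega^2$, put
$$G=\Big(H_0+\omega\sum_{\text{arrived }X}\mathsf d_X-\tau/\omega-w-(\tau_1-\tau)m\Big)^{-1}.$$
Exactly $j$ points arrive with probability $\gtrsim n^{-1/2}$, so it suffices to prove the estimates at time $\tau_1$. In this proof $\eta=\Im w+\tau_1-\tau$. Its initial value is $\eta_0\sim N$.

Write $g_u=G(\cdot,u)$, $q_u=(1+\omega G(u,u))^{-1}$ and $D(u)=q_uG(u,u)-m$. An arrival at $u$ changes $G$ by $-\omega q_ug_u\otimes g_u$. Between arrivals, $\dot G=(\omega^{-1}-m)G^2$. The drift of $G$ is therefore $GDG$, where $D$ acts by multiplication.

Set $S=G\circ G$, $L=G\circ\bar G$, $\rho=\eta\|G\|_{(4)}^4$ and
$$\mathcal E(a)=\langle a,\mathcal La\rangle=\tfrac12\iint L(x,y)(a(x)-a(y))^2=\tfrac12\|[a,G]\|_{HS}^2 .$$
We regard $\mathcal L$ and $\mathcal L_*$ as operators on real functions of mean zero.

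**Deterministic solutions.** Since $\Im G_*\circ\Im G_*\ge0$, conditions (C1) and (C2) give, for $\tau\le N$,
$$\Re(I-\tau\,G_*\circ G_*)\ge1-N\|\Re G_*\|_{(2)}^2\gtrsim1 .$$
So $\hat S=(G_*\circ G_*)(I-\tau\,G_*\circ G_*)^{-1}$ has norm $\lesssim1/N$. It solves $\partial_\tau\hat S=\hat S^2$.

Define $\hat{\mathcal L}$, with form $\hat{\mathcal E}$, by
$$\hat{\mathcal L}^{-1}=(\eta/\eta_0)^2\mathcal L_*^{-1}+\eta(1-\eta/\eta_0).\tag{3}$$
It solves $\partial_\tau\hat{\mathcal L}=2\hat{\mathcal L}/\eta-\hat{\mathcal L}^2$ and has norm $\lesssim1/\eta$.

Every $a$ with $\hat{\mathcal E}(a)=1$ splits as
$$a=a'+a'',\qquad\|a'\|_\infty\lesssim\eta\vartheta,\qquad\|a''\|\le\sqrt\eta\,\big(1+C\sqrt{\eta/N}\big).\tag{4}$$
Indeed, applying the two summands of (3) to $\hat{\mathcal L}a$ gives $a=b+c$, with $\mathcal E_*(b)\le(\eta/\eta_0)^2$ and $\|c\|^2\le\eta$. Split $b$ by (2), take $a'=L_*b/L_*1$, and use (C3).

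**Stopping.** Put
$$\psi=\vartheta+\eta^{-1/2},\quad\chi=n^{-\delta/10},\quad\sigma=\chi+\sqrt{\eta/N},\quad Y=\hat{\mathcal L}^{-1/2}\mathcal L\hat{\mathcal L}^{-1/2}-I .$$
Note that $\int\sigma^c\,d\tau/\eta\lesssim1$ for every fixed $c>0$. Fix $0<\kappa<\delta/100$ and stop the process when one of the following bounds fails:
$$\eta\|S-\hat S\|\le\chi,\qquad\|Y\|\le\chi,\qquad\rho\le n^{2\kappa}\psi^2,\qquad\|G-G_*\|_{(\infty)}\le n^{2\kappa}\psi .\tag{5}$$

Initially the spectral parameter is within $\vartheta N$ of $Nm$. The resolvent identity gives $\|G-G_*\|_{(p)}\lesssim\vartheta N^{-1/p}$ for $p\ge2$. It also gives $[a,G]=U[a,G_*]U$ with $U=I+O(\vartheta)$. Testing (C3) on a centred row of $L_*$ gives $N\|G_*\|_{(4)}^4\lesssim\vartheta^2$. The left sides of (5) thus start at $O(\vartheta)$, with $\rho\lesssim\vartheta^2$.

Before stopping we have $\rho\le\chi^8$ and $\|D\|_\infty\le\min(\chi^2,\sqrt\psi)$. The identity $G\bar G=\Im G/\eta$ gives
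$$\eta L1=1+O(\chi^2),\qquad\|GBG\|_{(p)}\lesssim\|B\|\,\eta^{-1-1/p}\quad(2\le p\le\infty).\tag{6}$$
Let $M_u$ be multiplication by $g_u$. Since $\|L\|\lesssim1/\eta$,
$$\|M_uGM_u\|_{HS}\lesssim\frac{\sqrt\rho}\eta,\qquad\|GM_u\|^2=\|\bar GM_u\|^2=\frac{\|\bar M_u(\Im G)M_u\|}\eta\lesssim\frac{\sqrt\rho}{\eta^2}.\tag{7}$$
We now improve each bound in (5), up to and including the stopping time. We apply (F) on dyadic ranges of $\eta$.

**Step 1: the operator $S$.** Its drift is $Sq^2S+2G\circ(GDG)$. By (6) and Schur's test, this is $S^2+O(\chi^2\eta^{-2})$. Its jumps are
$$-2\omega q_uM_uGM_u+\omega^2q_u^2\,g_u^2\otimes g_u^2 .$$
By (7) and $\int|g_u(x)|^2d\mu(u)\lesssim1/\eta$, they have norm $\lesssim\omega/\eta$ and variance rate $\lesssim\sqrt\rho\,\eta^{-3}$. Hence $y=\|S-\hat S\|$ satisfies
$$y\le O_\prec(\chi^2/\eta)+\int(Cy/N+y^2)\,d\tau .$$
Since $\int y^2d\tau\le\chi^2/\eta$, Gronwall's lemma gives $\eta y\prec\chi^2$.

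**Step 2: the Dirichlet form.** Let $e_u=\|(a-a(u))g_u\|$, so that $\int e_u^2=2\mathcal E(a)$. Since $a$ commutes with $D$,
$$[a,GDG]=[a,G]DG+GD[a,G].$$
The drift of $G$ therefore contributes $O(\chi^2/\eta)\mathcal E(a)$ to that of $\mathcal E(a)$. The squared jumps contribute
$$\int|q_u|^2\big[(L1)(u)\,e_u^2-(\mathcal La)(u)^2\big]=\frac{2+O(\chi^2)}\eta\,\mathcal E(a)-\|\mathcal La\|^2 .$$
Using the equation for $\hat{\mathcal L}$ and $\|Y\hat{\mathcal L}Y\|\lesssim\chi^2/\eta$, we obtain
$$dY=-\tfrac12(\hat{\mathcal L}Y+Y\hat{\mathcal L})\,d\tau+O(\chi^2/\eta)\,d\tau+d\mathsf M,\tag{8}$$
where $\mathsf M$ is a martingale.

Take $\hat{\mathcal E}(a)=\hat{\mathcal E}(b)=1$. A jump of $\langle a,\mathcal Lb\rangle$ equals $-\omega\Re(q_uB_u)+\omega^2|q_u|^2B_u'$, where
$$B_u=\iint\bar G(x,y)g_u(x)g_u(y)(a(x)-a(y))(b(x)-b(y))$$
and $|B'_u|\le(L1)(u)\,e_u\|bg_u\|$.

By (4), $\|bg_u\|\prec\sqrt\eta$ and $\|b\,\bar Gg_u\|\prec\eta^{-1/2}$, and the same holds for $a$. Expanding the product gives $|B_u|\prec1$. Also $|B'_u|\le(L1)(u)\|ag_u\|\|bg_u\|\prec1$ and $\int|B'_u|^2\prec1/\eta$.

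For the variance of $B_u$, use symmetry to write
$$B_u=2\iint(a(x)-a(u))g_u(x)\,\bar G(x,y)\,(b(x)-b(y))g_u(y),$$
and insert $b=b'+b''$. There are three terms.

- The term with $b'$ is at most $Ce_u\|b'\|_\infty\|G\|\|g_u\|\lesssim e_u\vartheta\eta^{-1/2}$.
- The term with $b''(y)$ is at most $Ce_u\|\bar GM_u\|\|b''\|\lesssim e_u\rho^{1/4}\eta^{-1/2}$.
- The square of the term with $b''(x)$, integrated in $u$, is at most $C\|b''\|^2\|G\circ[a,\bar GG]\|_{HS}^2$.

In the last term, write $[a,\bar GG]=\bar G[a,G]+[a,\bar G]G$. Apply (7) to the columns of the first summand and to the rows of the second. This bounds the term by $C\sqrt\rho/\eta$.

For fixed $a$, these bounds are uniform in $b$, so $\int\sup_b|B_u|^2\lesssim\chi^4/\eta$. By (F), $\|\mathsf M\|\prec\chi^2$. The linear part of (8) generates contractions. Applying this to $Y-\mathsf M$ gives $\|Y\|\prec\chi^2$.

**Step 3: fourth powers.** Fix $x$, and put $\ell=|g_x|^2$ and $a=\ell-\int\ell$. As in Nash's inequality, pair (4) with $a$ and use $\|a\|_1\lesssim1/\eta$:
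$$\|a\|^2\le\sqrt{\eta\hat{\mathcal E}(a)}\,(\|a\|+e),\qquad e=C\sqrt{\eta/N}\,\|a\|+C\vartheta\eta^{-1/2}.$$
Thus $\eta\hat{\mathcal E}(a)\ge\|a\|^2-2e\|a\|$. Since $\langle\ell,L\ell\rangle=\int(L1)\ell^2-\mathcal E(a)$, it follows that
$$\eta\langle\ell,L\ell\rangle\lesssim\sigma\|\ell\|^2+\psi\eta^{-1/2}\|\ell\|.\tag{9}$$

Let $y=\eta^{1/4}\|g_x\|_4$ and $p\in4\mathbb N$. We expand the generator applied to $y^p$.

- Differentiating $\eta$ gives $-py^p/(4\eta)$.
- The drift of $G$ gives at most $C_py^{p-1}\sqrt\psi/\eta$, by (6).
- The second-order term is at most $C_py^{p-4}\eta\langle\ell,L\ell\rangle\le C_p(\sigma y^p+\psi y^{p-2})/\eta$, by (9).
- The term of order $k\ge3$ is at most $C_py^{p-k}\omega^{k-2}\rho^{k/4}\int|g_x|^k\le C_py^{p-k}\psi^{k/2}/\eta$.

By Young's inequality the total is at most $C_p(\sigma y^p+\psi^{p/2})/\eta$. As $\psi$ increases with time, Gronwall's lemma gives $\mathbb E[y^p\psi^{-p/2}]\le C_p\log n$ at the stopping time. Taking $p$ large and a union bound over $x$ gives $\rho\prec\psi^2$ there.

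**Step 4: the entries.** The martingale part of $G(x,y)$ has variance rate $\lesssim\rho/\eta$ and jumps $O_\prec(\omega)$. It is therefore $O_\prec(n^\kappa\psi)$. On the diagonal we get
$$D=\int SD\,d\tau+O_\prec(n^\kappa\psi).\tag{10}$$
Interpolating between $L^2$ and $L^\infty$ gives $\|S\|_{p\to p}\lesssim\sigma^{2/p}/\eta$. Gronwall's lemma yields $\|D\|_p\prec n^\kappa\psi$ for each fixed $p\ge2$.

Hölder's inequality gives $\|SD\|_\infty\prec\eta^{-1+1/p}\|D\|_p$. Substituting in (10) and taking $p$ large gives $\|D\|_\infty\prec n^\kappa\psi$. By (6), $\|G-G_*\|_{(\infty)}\prec n^\kappa\psi$.

**Conclusion.** Every bound in (5) has improved, so with overwhelming probability the process reaches $\tau_1$. There $\psi\lesssim\eta^{-1/2}$. Since $\kappa$ is arbitrary, the first assertion follows.

At that time $\vartheta\sqrt\eta+\sqrt{\eta/N}\lesssim\chi$. Hence (4) gives $\eta\mathcal E(a)\ge(1-C\chi)\|a\|^2$, that is $\eta\langle a,La\rangle\lesssim\chi\|a\|^2$. The identity $2\,\Im G\circ\Im G=L-\Re S$ finishes the proof. ∎

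### A.3 Proof of Proposition 3

We follow the indices $j\le J$ for which $r=(n-j)\omega^2\le K_2$. For $t\in[K_1,K_3]$, put
$$G^t=(H_j-rm-it)^{-1},\qquad A=\int_{K_1}^{K_3}\Im G^t\,\frac{dt}t,\qquad\eta=r+K_1 .$$
Let $\mathcal G$ consist of the $G^t$ and their conjugates. All quantities below are at most $n^C$, so the failure of Proposition 2 is negligible in expectations.

For a multilinear form $\Theta$, let $\|\Theta\|_A$ be the Hilbert–Schmidt norm of $\Theta(A^{1/2}\cdot,\dots,A^{1/2}\cdot)$. Let $\Theta[B]=\sum_i\Theta(Be_i,e_i,\cdot)$, where $(e_i)$ is a real orthonormal basis. For example, with $D(x)=G(x,x)$ and $D'(x)=G'(x,x)$,
$$\Delta[G][G']=\operatorname{Cov}_\mu(D,D')-2\operatorname{Tr}GG'.\tag{11}$$
Define
$$\alpha_0=\mathbb E\|\Delta\|_A^2,\quad\alpha_1=\sup_{\mathcal G}\mathbb E\|\Delta[G]\|_A^2,\quad\alpha_2=\sup_{\mathcal G^2}\mathbb E|\Delta[G][G']|^2,$$
and $\mathcal N=\alpha_0+\alpha_1+\alpha_2+K_3^{-1/4}$.

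Each squared norm is a contraction of two copies of $\Delta$ along four edges. A *link* carries $A$ and joins the two copies. A *loop* carries an element of $\mathcal G$ and joins a copy to itself.

Expanding $\Delta$ gives integrals of products of kernels of size $O_\prec(1)$. If such a product contains $G^t(x,y)$ for distinct integration variables $x,y$, its integral is
$$O_\prec((r+t)^{-1/2}).\tag{12}$$
By (11) and (12), $\mathcal N\prec K_2^{-1/2}$ at the first index. We show that it hardly grows.

**Three estimates.** For $G=G^t$, put $R=G^t-G^{K_3}$ and $v_u=R(\cdot,u)$, and similarly for conjugates. The spectral theorem gives
$$|R|\lesssim A,\qquad\eta|G|^2\lesssim A,\qquad\|A\|\prec1/\eta,$$
where $|\cdot|$ is the operator modulus. Also $A(u,u)\prec1$. Thus, for any form $\Theta$,
$$\sup_u\|\Theta(v_u,\cdot)\|_A^2+\eta\int\|\Theta(v_u,\cdot)\|_A^2\prec\|\Theta\|_A^2.\tag{13}$$

For $\Theta=\Delta$ or $\Theta=\Delta[G'']$ with $G''\in\mathcal G$, we claim that for some $c>0$,
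$$\mathbb E\|\Theta[RR']\|_A^2\prec\eta^{-3/2}\mathcal N,\tag{14}$$
$$\eta\,\mathbb E\int\|\Theta(v_u,v'_u,\cdot)\|_A^2\le n^{-c}\mathcal N.\tag{15}$$

By (12), we may replace $RR'$ by $GG'$ in (14). If the two spectral parameters differ by at least $\eta^{3/4}$, the resolvent identity proves the claim. Otherwise, first move one parameter by $2\eta^{3/4}$ within its range. The resulting error $B$ satisfies
$$\|A^{-1/2}BA^{-1/2}\|_{HS}\lesssim\eta^{3/4}\eta^{-1}\|G\|_{HS}\lesssim\eta^{-3/4},$$
which suffices.

In (15), the mean over $u$ is $\Theta[RR']$, which (14) controls. The variance over $u$ is at most $C\|\Theta\|_A^2$ times the norm of the form $A\circ A$ on functions of mean zero.

Split $A=A'+A''$ at $t=M\eta$, with $A'$ the part below. Then $0\le A'\lesssim M\log n\,\Im G^{K_1}$ and $\|A''\|_{(2)}\prec(M\eta)^{-1/2}$. Schur's product theorem gives $A\circ A\le A'\circ A'+2A\circ A''$. By Proposition 2, the required norm is
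$$O_\prec\big((M^2n^{-\delta/10}+M^{-1/2})/\eta\big).$$
Taking $M=n^{\delta/30}$ proves (15).

**One observation.** With $\xi=\mathsf d_{X_{j+1}}-I$, the increment of $G=G^t$ is
$$-\omega G\xi G+\omega^2(G\xi G\xi G-mG^2)+O_\prec(\omega^3)$$
in the supremum norm. Up to $O_\prec(\omega^3)$, its mean is $\omega^2(GDG-G^3)$, where now $D(x)=G(x,x)-m\prec\eta^{-1/2}$. The covariance of two increments is, to the same accuracy,
$$\omega^2\Big(\int g_u^{\otimes2}\otimes g_u'^{\otimes2}-G^2\otimes G'^2\Big).$$

Expand the increment of each squared norm to second order. By (12), we may replace $g_u$ by $v_u$ and $G^2$ by $R^2$, at a cost $O_\prec(\omega^2K_3^{-1/2})$. In units of $\omega^2/\eta$, the terms are as follows.

1. The drift on a link is $O_\prec(\eta^{-1/2}\mathcal N)$, because $\|A^{-1/2}(GDG-G^3)A^{-1/2}\|\prec\eta^{-3/2}$.
2. On a loop, $GDG$ gives $O_\prec(n^{-c/2}\mathcal N)$ by (15). The term $G^3$ gives $O(\eta^{-1/2}\mathcal N)$, because $\|A^{-1}G^3\|_{HS}\lesssim\eta^{-3/2}$.
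3. The integral in the covariance inserts four vectors $v_u,v_u,v'_u,v'_u$. If each copy receives two, use (15). If they receive three and one, use (13) and (15). Both cases give $O_\prec(n^{-c/2}\mathcal N)$.
4. One copy can receive all four vectors only in $\alpha_2$. This gives $O_\prec(\sqrt{\alpha_0\alpha_2})$, since
$$\eta\Big|\int\Delta(v_u,v_u,v'_u,v'_u)\Big|\lesssim\eta\|A\|_{(4)}^2\|\Delta\|_A\prec\|\Delta\|_A .$$
5. In the term $R^2\otimes R'^2$, a factor costs $O_\prec(\eta^{-1})$ on a link and $O_\prec(\eta^{-1/2})$ on a loop. If both are on loops, (14) improves one cost to $\eta^{-3/4}$. This gives $O_\prec(\eta^{-1/4}\mathcal N)$.

So there is $\nu=n^{-c'}$, with $0<c'<\delta$, such that the increments of $\alpha_0$ and $\alpha_1$ are at most $\nu\mathcal N$ in these units. That of $\alpha_2$ is at most $\nu\mathcal N+n^{o(1)}\sqrt{\alpha_0\alpha_2}$.

Consequently $\alpha_0+\alpha_1+\sqrt\nu\,\alpha_2+K_3^{-1/4}$ grows at relative rate at most $n^{o(1)}\nu^{1/4}$. Since $\sum_j\omega^2/\eta\lesssim\log n$, we get $\alpha_0\prec K_2^{-1/2}$ at $j=J$.

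At that index, $A\gtrsim1/K_1$ on the spectral subspace in the statement. The expected squared norm of the restriction is therefore $O_\prec(K_1^{-46})$. Markov's inequality concludes. ∎

### A.4 Proof of Proposition 4

Condition on $X_1,\dots,X_J$, on an event where Propositions 2 and 3 hold. A net makes the former simultaneous in $w$. Write $G(w)=(H_J-w)^{-1}$.

**A spectral window.** The operator $H_J$ has $O(K_1)$ eigenvalues in $[-3K_1,3K_1]$. Choose $b\in[K_1,2K_1]$ with $\pm b$ at distance $\gtrsim1$ from its spectrum. Let $P$ be the spectral projection for $[-b,b]$, and let $F$ be the inverse of $H_J$ on $\ker P$, extended by zero. Cauchy's formula gives
$$F=\frac1{2\pi}\int_0^{2\pi}G(be^{i\theta})\,d\theta,\qquad\frac Pb=-\frac1{2\pi}\int_0^{2\pi}e^{i\theta}G(be^{i\theta})\,d\theta .$$
We shall use the identity
$$G(w)=G(w')+(w-w')G(w')^2+(w-w')^2G(w')G(w)G(w').\tag{16}$$
On the arcs $|\Im w|\le K_1^{1/4}$, take $\Im w'=K_1^{1/4}$ to get $\|G(w)\|_{(\infty)}\prec K_1^{1/4}$. Elsewhere use Proposition 2. The result is
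$$F(x,x)=\Re m+O_\prec(K_1^{-1/2}),\qquad P(x,x)/b=2/\pi+O_\prec(K_1^{-1/2}).\tag{17}$$
In particular $p=\operatorname{rank}P\asymp K_1$.

On the range of $P$, put $V_0=H_J$ and $V=2bV_0(2b-V_0)^{-1}$. With $w'=2bw/(2b+w)$,
$$(V-w)^{-1}=\frac{4b^2}{(2b+w)^2}(V_0-w')^{-1}-\frac1{2b+w}.$$
For $|w|\le cK_1$, we have $\operatorname{Tr}(V_0-w')^{-1}=\operatorname{Tr}G(w')-\operatorname{Tr}F+O(|w|/K_1)$. If also $\Im w\gtrsim\sqrt K$, then
$$\operatorname{Tr}(V-w)^{-1}=i-1/\pi+O(|w|/K_1)+o(1).\tag{18}$$
For $\Im w\asymp K_1$, the hypothesis of (U) follows from $\|V\|\lesssim K_1$. So (U) applies, and (18) gives $\Im\mathfrak m\to1$.

Put $q=\Re m+1/\pi$. We have shown that the eigenvalues of
$$M_0=V+\sqrt K\,\mathsf W-qK,$$
divided by $\pi$, converge to $\mathrm{Sine}_1$.

**The last observations.** For $J\le j\le n$, let $Q_j=(H_j+(2b-V_0)P)^{-1}$. Then $Q_J=F+P/(2b)$, and its diagonal is $q+O_\prec(K_1^{-1/2})$. Use the norm
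$$|||Q|||=\max\big(K_1\|Q\|,\ \sqrt{K_1}\|Q\|_{(2)},\ \|Q\|_{(\infty)}\big).$$
The contour formulas and $|Q_J|\lesssim|G(iK_1)|$ give $|||Q_J|||\prec1$.

Stop if $|||Q_j-Q_J|||>1$. Until then the inverse exists, and its increment is
$$-\omega Q\xi Q+\omega^2Q\xi Q\xi Q+O_\prec(\omega^3)$$
in this norm. The second term has mean of norm $O_\prec(\omega^2/K_1)$.

View the first term as an operator, a row or an entry, scaled as in $|||\cdot|||$. In each case it has size $O_\prec(\omega)$ and conditional variance $O_\prec(\omega^2/K_1)$. By (F), with overwhelming probability the process does not stop, and
$$\max_j|||Q_j-Q_J|||\prec\sqrt{K/K_1}.\tag{19}$$

Set $u_j(x)=2b\,PQ_j(\cdot,x)$, so that $u_J(x)=P(\cdot,x)$. The same expansion and (19) give, in operator norm,
$$Z:=-4b^2P(Q_n-Q_J)P=\omega\sum_{j=J}^{n-1}\Big(u_j(X_{j+1})^{\otimes2}-\int u_j^{\otimes2}\Big)-qK+O_\prec\big(K^{3/2}K_1^{-1/2}\big).$$

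Let $B=(|V|+K^2)^{-1/2}$. Since $B^2P\lesssim\int_{K^2}^{2K_1}\Im G(it)\,dt/t$, we have $\sup_x\|Bu_J(x)\|\prec1$ and $\operatorname{Tr}B^2\prec1$. By (19),
$$\sup_x\|Bu_j(x)\|\prec1,\qquad\int\|B(u_j-u_J)(x)\|^2d\mu(x)\prec K/K_1 .$$
Replacing $u_j$ by $u_J$ therefore changes $BZB$ by a martingale whose mean squared Hilbert–Schmidt norm is $O_\prec(K^2/K_1)$.

The remaining sum has i.i.d. terms of norm $O(\omega K_1)$. Its covariance on symmetric matrices is exactly $K(2I+\Delta)$, while $\sqrt K\mathsf W$ has covariance $2KI$. By (Z) and Proposition 3, there is a coupling in which
$$V+Z=M_0+\mathsf E,\qquad\|B\mathsf EB\|\le K_1^{-1/3}$$
with probability tending to one.

**Removing the error.** The Gaussian estimate $\|B\mathsf WB\|\prec\|B\|\|B\|_{HS}$ gives $\|B(M_0-V)B\|\prec K^{-1/2}$. A Neumann series then gives $\|B^{-1}(M_0-iK^2)^{-1}B^{-1}\|\lesssim1$. By (16), for real $|s|\le K$,
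$$\|B^{-1}(M_0-s)^{-1}B^{-1}\|\lesssim1+K^2/\operatorname{dist}(s,\operatorname{spec}M_0).$$
Thus $M_0+t\mathsf E-s$ is invertible for all $t\in[0,1]$ whenever this distance exceeds $1/K$.

The number of eigenvalues of $M_0$ in a bounded interval is tight. By continuity in $t$, the ordered eigenvalues there move by $o_{\mathbb P}(1)$. So $V+Z$ has the same limit as $M_0$.

**Returning to $H_n$.** For real $|s|\le K$, put $Q(s)=(Q_n^{-1}-s)^{-1}$. The kernel of $H_n-s$ has the same dimension as that of
$$M(s)=4b^2\big[(2b-V_0)^{-1}-PQ(s)P\big].$$
Here $M(0)=V+Z$, and (19) gives $M'(s)=-I+O_\prec(\sqrt{K/K_1})$. In bounded intervals, the eigenvalues of $H_n$ are therefore those of $V+Z$ up to factors $1+o_{\mathbb P}(1)$, with multiplicity. ∎

### A.5 Proof of Theorem 1

Let $\mu_n$ be the empirical measure, also viewed as the operator $n^{-1}\sum\mathsf d_{X_i}$. Define $Ef=n^{-1/2}(f(X_i))_i$. Then $E^*E=\mu_n$, $T_n=ETE^*$ and $H_n=n\omega(\mu_n-zT^{-1})$. For $G=H_n^{-1}$, this gives
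$$\tilde G:=EGE^*=\frac1{n\omega}T_n(T_n-z)^{-1}.\tag{20}$$
By Proposition 4, $\|G\|\le K$ with probability tending to one. By (16) for $H_n$, with $w'=iK$, we may then assume $\|G\|_{(\infty)}\le K^3$.

Let $\theta$ be a Lipschitz cutoff of $\|G\|_{(\infty)}/K^3$, equal to one below $1$ and to zero above $2$. Set $\theta=0$ if $H_n$ is singular, and put
$$\Phi(x_1,\dots,x_4)=\theta\,G(x_1,x_2)G(x_2,x_3)G(x_3,x_4)G(x_4,x_1).$$
By the rank-one resolvent formula, resampling up to four observations changes $\Phi$ uniformly by $O(\omega K^{20})$.

Integrate each variable against either $\mu$ or $\mu_n$. Terms with repeated sample indices contribute $O(K^{12}/n)$. In any other term, resampling the observations involved makes $\Phi$ independent of its arguments. The expectation is therefore $\mathbb E\int\Phi\,d\mu^{\otimes4}+O(\omega K^{20})$ for every choice of measures.

Let $B=EG$ and $R=G(\mu_n-I)G$. Then
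$$B^*B-G^2=R,\qquad\tilde GB-BG=ER,\qquad\tilde G^2-BB^*=ERE^* .$$
After multiplication by $\theta$, the squared Hilbert–Schmidt norm of each right side is a signed sum of four such integrals, with signs adding to zero. All three norms are thus $O_{\mathbb P}(\sqrt\omega K^{10})$.

Pad with zeros so that $B=U|B|=|B^*|U$ with $U$ orthogonal. The operator square root is Hölder of order $1/2$, and $\omega^{1/4}K^{20}\to0$. Up to $o_{\mathbb P}(1)$ in norm,
$$\tilde G|\tilde G|U\approx\tilde GB\approx BG\approx U|G|G .$$
By Weyl's inequality, the reciprocal eigenvalues of $\tilde G$ and of $G$ agree up to $o_{\mathbb P}(1)$ in bounded intervals.

By (20), the former are $s_i=\pi\varrho(\lambda_i(T_n)-z)\,z/\lambda_i(T_n)$. For bounded $s_i$, we have $z/\lambda_i(T_n)=1-s_i/(n\omega)\to1$. Proposition 4 completes the proof. ∎

### A.6 Proof of Theorem 5

Assume $\lambda_l^*>0$. Let $p_k$ be the Gegenbauer polynomial normalized by $p_k(1)=1$, and let $\theta$ be the angle between $x$ and $y$. For $k\ge1$ we use the classical bounds [22]
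$$|p_k(\cos\theta)|\lesssim(1+k\sin\theta)^{-(d-2)/2},\qquad\min(1,k^2\sin^2\theta)\lesssim1-p_k(\cos\theta)\lesssim\min(1,k^2\theta^2).\tag{21}$$
The lower bound holds because $p_k(\cos\theta)$ is an average of the $\cos((k-2j)\theta)$, with positive weights that are $\gtrsim1/k$ for $k/4\le j\le3k/4$.

Since $\|W_x-W_y\|^2=2\sum d_k\lambda_k^{*2}(1-p_k)$, the regularity assumptions of Section 2 hold.

**Scales.** Write $\Im\zeta=\lambda_l^*M/l$ and $\kappa_k=\lambda_k^*/(\lambda_k^*-\zeta)$. Our assumption gives $|\lambda_k^*-\zeta|\asymp|\lambda_k^*-\lambda_l^*|+\Im\zeta$. By (R),
$$|\kappa_k|\lesssim1+\frac l{M+|k-l|}\quad(k\le2l),\qquad|\kappa_k|\lesssim(l/k)^\beta\quad(k>2l).\tag{22}$$
The equation $\sum d_k|\kappa_k|^2=n$ and $l^{d-1}=o(n)$ force $M\lesssim1+l^d/n$. So $(1+M)/l\le n^{-c}$.

There are $\asymp1+M$ degrees with $|k-l|\le M$ and $e_k=e_l$. We call them resonant; they have $|\kappa_k|\asymp l/M$. Hence
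$$n\asymp l^d(M^{-2}+M^{-1}).$$

Split the kernel of $T(T-\zeta)^{-1}$ into degrees at most $2l$ and a remainder. By (21) and (22), the first part is at most
$$Cl^{d-1}(M^{-1}+\log l)(1+l\sin\theta)^{-(d-2)/2}.$$
If $f_{2l}$ is the expansion of $f$ up to degree $2l$, the remainder is
$$\zeta^{-1}\Big(f_{2l}-f+\sum_{k>2l}d_k\lambda_k^*\kappa_kp_k\Big).$$
Assumption (R) gives $\sup|f-f_{2l}|\lesssim l^{d-1-\beta}\log l$. For $\beta\le d-1$ this uses boundedness of $f$, and for $\beta>d-1$ uniform convergence. The remainder therefore has supremum $\lesssim l^{d-1}\log l$ and squared $L^2$ norm $\lesssim l^{d-1}$.

The diagonal of the whole kernel is $n(1-z/\zeta)$. It follows that
$$z/\zeta\to1,\qquad\omega\sim M/l,\qquad N\asymp l^{d-2}(1+M).$$
The corresponding splitting $G_*=G'+G''$ satisfies
$$|G'|\lesssim\frac{\log l}{(1+l\sin\theta)^{(d-2)/2}},\qquad|G''|\lesssim\log l,\qquad N\|G''\|_{(2)}^2\lesssim\frac{l^{d-1}}n.\tag{23}$$

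**Conditions (C0)–(C2).** These estimates give (C0). The diagonal of $G_*$ is the constant $m\zeta/z=m/(1-\omega m)$, which gives (C1).

On resonant degrees, $G_*$ has eigenvalues of modulus $\asymp1/N$, with total multiplicity $\asymp N$. Since $\Im G_*=NG_*\bar G_*$, this gives (C2).

**Condition (C3).** The angle has density $\asymp\sin^{d-2}\theta$. As $d\ge3$, (23) yields
$$N\|G_*\|_{(4)}^4\prec\frac{1+M}l+\frac{l^{d-1}}n\le n^{-c}.$$
Put $M'=(1+M)\log^3l$. The measure $NL_*(x,\cdot)\mu$ has mass $1+o(1)$. By (23), it gives mass $o(1)$ to $\{\sin\theta\le1/M'\}$.

If $\ell_k$ is the eigenvalue of $L_*$ in degree $k$, (21) now gives
$$\ell_0-\ell_k\gtrsim N^{-1}\min(1,k^2/M'^2).$$
For $a$ of mean zero, Cauchy–Schwarz and the addition theorem give
$$\frac{\sup|L_*a|^2}{\mathcal E_*(a)}\le\sum_{k\ge1}\frac{d_k\ell_k^2}{\ell_0-\ell_k}\lesssim N\|G_*\|_{(4)}^4+\frac{M'^2}N\sum_{1\le k\le M'}k^{d-4}\prec n^{-c}+\Big(\frac{1+M}l\Big)^{d-2}.$$
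This proves (C3) for a small $\varepsilon$, and Theorem 1 applies. ∎

### A.7 Proof of Corollary 6

Again assume $\lambda_l^*>0$.

In case 1, write $\zeta=\lambda_l^*(1+\xi\sqrt{d_l/n})$, with $\xi$ in a compact subset of the upper half-plane. Degrees other than $l$ contribute $O(l^d)=o(n)$ to the sum defining $\Gamma_n$. So the curve is $|\xi|=1+o(1)$. The kernel estimates above give, uniformly,
$$z=\lambda_l^*\big(1+\sqrt{d_l/n}\,(\xi+\xi^{-1}+o(1))\big).$$
By continuity the prescribed $z$ is attained, with $\Im\xi\to\frac12\sqrt{4-E^2}$. Theorem 5 applies, and the formula for $\varrho$ follows.

In case 2, let $\Re\zeta/\lambda_l^*\in[1/4,4]$. Some degree $l'\asymp l$ satisfies $|\lambda_{l'}^*-\Re\zeta|\lesssim\lambda_l^*/l$. At height $\lambda_l^*/l$, the sum defining $\Gamma_n$ is $\gtrsim l^d$, which exceeds $n$. The curve therefore lies above this height, and Theorem 5 applies with $l'$.

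Since $z/\zeta\to1$ uniformly on this arc, every prescribed $z$ is attained. Finally $M\asymp l^d/n$, which gives $\varrho\asymp l^{d-1}/\lambda_l^*$. ∎
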